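# A short proof of the coincidence of uniform and individual rates for convex Baire classes of densities

Claude

*Autonomous unpublished manuscript*

**Summary:** Meister (2008) showed that, on a convex class of densities which is not of first category in itself for the $L_1(\mathbb{R}^d)$-metric, every rate attainable at each fixed density is attainable uniformly. The sampling density and the target are continuous linear images of the unknown density, and the loss is a power of a norm. We give a shorter proof. It keeps Meister's category and mixing steps and completes them by Fatou's lemma and the triangle inequality. No truncation, continuity estimate for the risk or vector-valued integration is needed. The two parts of the original theorem become a single statement, which provides a non-randomized estimator for every normed target space.

*AMS subject classification:* 62G05, 62G20, 62C20

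*Key words and phrases:* Baire category, density estimation, individual rates, minimax rates, non-randomized estimators

## 1 Introduction

A bound on the risk of an estimator may hold with a constant that depends on the unknown density, or with one constant for a whole class. We compare the two kinds of bounds in the model of Meister (2008).

Let $\mathcal F$ be a class of densities, equipped with the $L_1(\mathbb{R}^d)$-metric and contained in a linear space $F\subseteq L_1(\mathbb{R}^d)$. Let $(T,\|\cdot\|_T)$ be a normed space. Two known linear operators
$$\Phi_d:F\to L_1(\mathbb{R}^d),\qquad \Phi_t:F\to T$$
are given, and $\Phi_d(f)$ is a density for each $f\in\mathcal F$. The data $X_1,\dots,X_n$ are i.i.d. with density $\Phi_d(f)$, and the target is $\Phi_t(f)$. Ordinary density estimation corresponds to two identity operators. In deconvolution, $\Phi_d$ convolves $f$ with the error density.

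An estimator $\hat f_n$ is a $T$-valued function of the data whose loss is measurable for each $f\in\mathcal F$. If it lies in $T$ only almost surely, we set it to zero on the exceptional set. A randomized estimator may also depend on an auxiliary random variable, which has a known law and is independent of the data. For a fixed $k>0$, the risk is
$$R(\hat f_n,f)=E\int \|\hat f_n(x)-\Phi_t(f)\|_T^k\,\prod_{i=1}^n[\Phi_d(f)](x_i)\,dx, \tag{1.1}$$
where $x=(x_1,\dots,x_n)$ and $E$ acts on the auxiliary variable, if there is one. A positive sequence $(a_n)_n$ is an *individual rate* of $(\hat f_n)_n$ if
$$\sup_{n}\,a_n^{-1}R(\hat f_n,f)<\infty\quad\text{for every } f\in\mathcal F, \tag{1.2}$$
and a *uniform rate* if
$$\sup_{f\in\mathcal F}\,\sup_{n}\,a_n^{-1}R(\hat f_n,f)<\infty. \tag{1.3}$$

Individual lower bounds in particular models are due to Birgé (1986) and Antos et al. (2000), among others. Brown et al. (1997) and Barron and Hengartner (1998) study superefficiency in nonparametric problems. Fraysse (2009) determines the rates of certain wavelet estimators at almost every function of a Besov space, in the sense of prevalence. The general link between (1.2) and (1.3) was found by Meister (2008), under the following hypothesis.

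**Condition A.** Whenever $\mathcal F$ is covered by countably many relatively closed subsets, one of them contains a ball $\{f\in\mathcal F:\|f-f_0\|_{L_1(\mathbb{R}^d)}<\varepsilon\}$ with $f_0\in\mathcal F$ and $\varepsilon>0$.

This holds for every non-empty Baire space, in particular for every non-empty $L_1(\mathbb{R}^d)$-closed class. Meister's Theorem 2.2 assumes that $\mathcal F$ is convex and satisfies Condition A, that both operators are continuous on $\mathcal F$, that $\Phi_t$ is bounded on $\mathcal F$, and that $k\ge1$ and $a_n\downarrow0$. Its part (a) says that if some estimator satisfies (1.2), then some randomized estimator satisfies (1.3). Its part (b) removes the randomization when $T$ is $L_1(\mathbb{R}^d)$ or a reflexive separable Banach space.

We prove both parts by one construction. Two ideas come from the original proof, which is the only earlier one known to us. The first is to apply Condition A to the level sets of the risk. The second is to move the problem into the resulting ball by mixing the data with artificial observations.

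The remaining steps are replaced by two elementary devices. One is the lower semicontinuity of the risk, a familiar consequence of Fatou's lemma in decision theory. The other is to select a candidate of nearly minimal expected loss. This is an approximate mean in the sense of Fréchet (1948), and we analyse it as one does a minimum distance estimator (Wolfowitz (1957)). Metric means are also used, for a different purpose, by Tsir Cohen and Kontorovich (2022). We claim no novelty for these devices, only for their use in shortening the proof.

Section 2 states the results. Section 3 gives an application and compares the two proofs. The proofs are in Section 4 and use no result of Meister (2008).

## 2 Main results

We work in the model of Section 1. The following lemma is the only regularity property of the risk that we need.

**Lemma 2.1** *Let $\Phi_d$ and $\Phi_t$ be continuous on $\mathcal F$. For every estimator $\hat f_n$, randomized or not, and every $c\ge0$, the set $\{f\in\mathcal F:R(\hat f_n,f)\le c\}$ is closed in $\mathcal F$.*

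**Theorem 2.2** *Let $\mathcal F$ be convex and satisfy Condition A. Let the linear operators $\Phi_d$ and $\Phi_t$ be continuous on $\mathcal F$, with $\Phi_d(f)$ a density for all $f\in\mathcal F$. Let $T$ be any normed space, $k>0$ and $(a_n)_n$ any positive sequence.*

*If (1.2) holds for some estimators $\hat f_n$, randomized or not, then (1.3) holds with the same $(a_n)_n$ for some non-randomized estimators $\tilde f_n$ taking values in $\Phi_t(\mathcal F)$.*

A non-randomized estimator is a special case of a randomized one. Hence Theorem 2.2 contains both parts of Meister's theorem.

Meister (2008, Section 2) shows by an example that Condition A cannot simply be omitted. The same is true of convexity, as the next example shows. It is not used in the proofs.

Take $F=T=L_1(\mathbb{R})$, $\Phi_d=\Phi_t=\mathrm{Id}$ and $k=1$. Let $h_j(x)$ be twice the $j$-th binary digit of $x$ for $x\in[0,1)$, and zero elsewhere. These densities have mutual distance $1$, so every singleton in $\mathcal F=\{h_1,h_2,\dots\}$ is a ball and Condition A holds. Estimate $f$ by the first $h_l$ that is positive at all observations, or by $h_1$ if there is none. The risk at $h_j$ is at most $(j-1)2^{-n}$, so $2^{-n}$ is an individual rate.

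On the other hand, for any estimator the events $B_j=\{\|\hat f_n-h_j\|_T<1/2\}$ are disjoint. Under each $h_j$, the joint density of the data is at most $2^n$ times the uniform density on $[0,1)^n$. Thus $\sum_j \Pr_{h_j}(B_j)\le2^n$, which gives $\sup_jR(\hat f_n,h_j)\ge1/2$ for every $n$.

## 3 Applications and discussion

### 3.1 Density estimation and deconvolution in the supremum norm

Write $f^{ft}$ for the Fourier transform of $f$. Fix a positive integrable function $\psi$ on $\mathbb{R}^d$ for which
$$\mathcal F=\{f\text{ density}:|f^{ft}|\le\psi\}$$
is non-empty. This class is convex. It is also closed, because $|f^{ft}-h^{ft}|\le\|f-h\|_{L_1(\mathbb{R}^d)}$. Hence it satisfies Condition A.

Let $F$ be the linear hull of $\mathcal F$, and let $T$ be the space of bounded continuous functions with the supremum norm. Let $\Phi_t(f)$ be the continuous version of $f$. For $f,h\in\mathcal F$, Fourier inversion gives
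$$\|\Phi_t(f)-\Phi_t(h)\|_T\le(2\pi)^{-d}\int\min\{\|f-h\|_{L_1(\mathbb{R}^d)},\,2\psi(s)\}\,ds,$$
so $\Phi_t$ is continuous on $\mathcal F$ by dominated convergence. Let $\Phi_d$ be the identity or the convolution with a known density.

By Theorem 2.2, every individual rate in these problems is attained uniformly by a non-randomized estimator that is itself a member of $\mathcal F$. This space $T$ is not covered by part (b) of the original theorem.

### 3.2 Comparison with the original proof

Meister first truncates the estimator to make the loss bounded. He then proves that the risk is continuous, combining a Lipschitz bound for the $k$-th power with a bound on the $L_1$-distance between product densities. Lemma 2.1 replaces all of this.

After the category step, he builds a randomized estimator by inverting an affine map. For part (b), he takes its conditional expectation in $T$ and applies Jensen's inequality, the classical reduction for convex losses (Hodges and Lehmann (1950)). This requires Banach-valued integration and accounts for his restrictions on $T$. We write down the non-randomized estimator directly and integrate only non-negative real functions. Its measurability is immediate, since it selects from a countable list.

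The price is a larger constant in (1.3). The omission of the boundedness of $\Phi_t$ on $\mathcal F$ is a saving in the proof only, since boundedness follows from linearity, continuity and the convexity of $\mathcal F$. As in the original, the estimator depends on a ball supplied by Condition A and is not intended for computation.

## 4 Proofs

**Proof of Lemma 2.1:** Let $h_l\to f$ in $\mathcal F$, with $R(\hat f_n,h_l)\le c$ for all $l$. Then $\Phi_t(h_l)\to\Phi_t(f)$ in $T$ and $\Phi_d(h_l)\to\Phi_d(f)$ in $L_1(\mathbb{R}^d)$. Along a subsequence, the latter convergence holds almost everywhere. Along that subsequence, the non-negative integrand in (1.1) for $h_l$ converges almost everywhere to the integrand for $f$. Fatou's lemma gives $R(\hat f_n,f)\le c$. $\square$

**Proof of Theorem 2.2:** The sets
$$A_m=\bigcap_{n}\{f\in\mathcal F:R(\hat f_n,f)\le ma_n\},\qquad m\in\mathbb{N},$$
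are closed by Lemma 2.1 and cover $\mathcal F$ by (1.2). By Condition A, some $A_m$ contains a ball of $\mathcal F$ with centre $f_0$ and radius $\varepsilon$. Fix $\lambda\in(0,1)$ with $2\lambda<\varepsilon$, and put $P(f)=\lambda f+(1-\lambda)f_0$. For $f\in\mathcal F$, the density $P(f)$ belongs to $\mathcal F$ by convexity and lies within $2\lambda$ of $f_0$. Therefore
$$R(\hat f_n,P(f))\le ma_n\qquad\text{for all } f\in\mathcal F \text{ and all } n. \tag{4.1}$$

As a subset of the separable metric space $L_1(\mathbb{R}^d)$, the class $\mathcal F$ contains a dense sequence $f_1,f_2,\dots$. Fix $n$. Given $x=(x_1,\dots,x_n)$, form a random vector $x^*$ as follows: independently for each $i$, keep $x_i$ with probability $\lambda$, and otherwise replace it by a fresh draw from $\Phi_d(f_0)$. Define
$$r_j(x)=E\,\|\hat f_n(x^*)-\Phi_t(P(f_j))\|_T^k\in[0,\infty],$$
where $x$ is held fixed and $E$ acts on all other randomness. If $X=(X_1,\dots,X_n)$ is a sample from $\Phi_d(f_j)$, then $X^*$ is a sample from $\lambda\Phi_d(f_j)+(1-\lambda)\Phi_d(f_0)=\Phi_d(P(f_j))$. By Tonelli's theorem and (4.1), $r_j$ is measurable and
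$$E_{f_j}\,r_j(X)=R(\hat f_n,P(f_j))\le ma_n. \tag{4.2}$$

Let $J(x)$ be the least index $j$ with $r_j(x)\le\inf_i r_i(x)+a_n$. It exists because $a_n>0$, and it is a measurable function of $x$. Our estimator is
$$\tilde f_n(x)=\Phi_t(f_{J(x)}).$$

For $u,v,z\in T$, the triangle inequality gives $\|u-v\|_T^k\le2^k(\|z-u\|_T^k+\|z-v\|_T^k)$. Fix $x$ and $j$, and take $u=\Phi_t(P(f_{J(x)}))$, $v=\Phi_t(P(f_j))$ and $z=\hat f_n(x^*)$. By linearity, $u-v=\lambda(\tilde f_n(x)-\Phi_t(f_j))$. Taking expectations with $x$ fixed, we obtain
$$\lambda^k\|\tilde f_n(x)-\Phi_t(f_j)\|_T^k\le2^k\big(r_{J(x)}(x)+r_j(x)\big)\le2^k\big(2r_j(x)+a_n\big).$$
Together with (4.2), this shows that
$$R(\tilde f_n,f)\le(2/\lambda)^k(2m+1)\,a_n \tag{4.3}$$
for $f=f_1,f_2,\dots$. By Lemma 2.1, now applied to $\tilde f_n$, the set of $f\in\mathcal F$ satisfying (4.3) is closed. Being dense, it equals $\mathcal F$. Since $\lambda$ and $m$ do not depend on $n$, (1.3) follows. $\square$
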